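# Temporal Difference Control without a Learning Rate Need Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter and Legg derived a temporal difference rule with no learning rate, built the control algorithm HLS(λ) on it, and asked whether their method converges. We answer this for control with λ = 1 and fixed ε-greedy exploration. In a finite communicating MDP with bounded rewards, any limit of HLS(1) is almost surely the value function of the best ε-greedy policy. However, the limit need not exist. Suppose that γ(1−ε)/(1−γε) > 0.98, which holds for γ = 0.99 and 0 < ε ≤ 1/2. For each p < 1 we construct a large but finite stationary MDP, with state-dependent action sets, on which the following happens with probability at least p: the estimates oscillate for ever, and the greedy policy is wrong at every sufficiently late step. The failure persists with positive probability under every deterministic schedule for λ whose memory lengths have square-summable reciprocals.

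## 1 Introduction

A reinforcement learning agent usually estimates values by temporal difference updates whose size is tuned by hand. Hutter and Legg [HL08] replaced this learning rate by a formula obtained from a least squares principle. The remaining parameter λ discounts old evidence, and their derivation sets it to 1 in a stationary environment. Inserting the rule into Sarsa gives the algorithm HLS(λ).

Write $x_t=(s_t,a_t)$ for the state–action pair at step $t$, and $r_t$ for the reward. For λ = 1 the visit counter and eligibility trace are
$$N^t_x=1+\sum_{k\le t}[x_k=x],\qquad E^t_x=\sum_{k\le t}\gamma^{t-k}[x_k=x].$$
Starting from $Q^0=0$, HLS(1) updates every pair by
$$Q^t_x=Q^{t-1}_x+\frac{E^t_x}{N^t_x}\cdot\frac{r_t+\gamma Q^{t-1}_{x_{t+1}}-Q^{t-1}_{x_t}}{1-\gamma E^t_{x_{t+1}}/N^t_{x_{t+1}}}.\tag{1}$$
It takes a uniformly random action with probability ε, and otherwise a greedy one, with any tie-breaking rule. Throughout, $\gamma,\epsilon\in(0,1)$ are fixed, and the Markov decision process (MDP) is finite and communicating, with bounded rewards. The correct limit is the value function $Q^\epsilon$ of the best ε-greedy policy, the unique solution of
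$$Q(s,a)=\mathbf E\Big\{r+\gamma(1-\epsilon)\max_bQ(s',b)+\gamma\epsilon\operatorname*{mean}_bQ(s',b)\ \Big|\ s,a\Big\}.\tag{2}$$

The first open problem in [HL08] is to prove convergence. We show that HLS(1) cannot converge to anything other than $Q^\epsilon$, and that this statement cannot be strengthened to convergence. Whenever
$$\frac{\gamma(1-\epsilon)}{1-\gamma\epsilon}>0.98,\tag{3}$$
there are MDPs on which it oscillates for ever with probability arbitrarily close to 1. They are very large and have state-dependent action sets. The algorithm and its initialisation are unchanged.

HLS(1) is an online form of every-visit Monte Carlo control, and the convergence of Monte Carlo control is an old question [Sut99]. Positive results assume uniform updates [Tsi02], updates equalised within each state [OV26], a feed-forward structure [WYSR22], or γ < 1/2 [DF25]. The counterexamples of [BT96, Example 5.12] and [DF25] choose the updates adversarially. Chen [Che26] obtains cycles with a common step size and non-uniform sampling. Cycles under visit-count rates are also known when values are pooled into coarse classes [CL26].

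Closest to our work, Oliviers and Vinnicombe [OV26] study sample averages with initial-visit and first-visit updates. Their episodes start from a distribution that depends on the current estimates, and their simulations are drawn to a wrong limit. Here nobody outside the agent steers the sampling, and wrong limits are impossible, so a different mechanism is needed.

In *Section 2* we express HLS(1) as an average and identify its possible limits. *Section 3* introduces the building block of the example, and *Section 4* assembles the MDP. *Sections 5* and *6* show that the oscillation sustains itself, and *Section 7* shows that it starts. *Section 8* concludes.

## 2 Derivation

Let $v_k=\sum_{j\ge k}\gamma^{j-k}r_j$ be the return. Taking $x=x_{t+1}$ in (1) shows that the last fraction in (1) equals $r_t+\gamma Q^t_{x_{t+1}}-Q^{t-1}_{x_t}$. Induction on $t$ then gives
$$N^t_xQ^t_x=\sum_{k\le t}[x_k=x]\Big(\sum_{j=k}^t\gamma^{j-k}r_j+\gamma^{t+1-k}Q^t_{x_{t+1}}\Big).$$
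This is the least squares equation of [HL08]. For $x=x_{t+1}$ it yields $|Q^t_{x_{t+1}}|\le r_{\max}/(1-\gamma)$. Each bracket is therefore $v_k+O(\gamma^{t-k})$, and
$$N^t_xQ^t_x=\sum_{k\le t}[x_k=x]\,v_k+O(1).\tag{4}$$
Such links between traces and Monte Carlo averages are well known [SS96, Boy02].

Now suppose that $Q^t\to Q$, and let $M(s)$ be the set of maximisers of $Q(s,\cdot)$. Eventually every greedy action lies in $M(s)$. Exploration gives every pair a positive lower frequency almost surely. Take a subsequence of times along which all frequencies converge. They define a policy π that is uniform with probability ε and otherwise acts within $M(s)$.

Let $q$ be the action-value function of π. For $a\in M(s)$, let $\psi(s,a)$ be $q(s,a)$ minus the π-weighted average of $q(s,\cdot)$ over $M(s)$. Put $\psi=0$ elsewhere. Then ψ has π-mean zero at each state, and $q-\psi$ is constant on $M(s)$. So whichever member of $M(s)$ is greedy, the expected value of $q-\psi$ at $s$ is the value of $s$ under π. Hence
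$$e_k=r_k+\gamma(q-\psi)(x_{k+1})-q(x_k)$$
is eventually a fixed linear combination of the centred reward and the centred indicators of $x_{k+1}$. These are finitely many bounded martingale differences. Thus $t^{-1}\sum_{k\le t}E^k_xe_k\to0$ almost surely, even though the coefficients are random.

Telescoping gives
$$v_k=(q-\psi)(x_k)+y_k+\sum_{j\ge0}\gamma^je_{k+j},\qquad y_k:=\sum_{j\ge0}\gamma^j\psi(x_{k+j}).\tag{5}$$
Multiply by $\psi(x_k)$ and average along the subsequence. Both $Q$ and $q-\psi$ are constant on $M(s)$, so by (4) the left side and the first term on the right contribute zero. The noise also contributes zero, so the average of $\psi(x_k)y_k$ vanishes.

Since $\psi(x_k)=y_k-\gamma y_{k+1}$, this average is at least $1-\gamma$ times the average of $y_k^2$, up to $o(1)$. It follows that $\psi=0$. Now (4) and (5) give $Q=q$, so π is ε-greedy for its own values, which is Equation (2). We have proved:

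**Theorem 1.** *In a finite communicating MDP with bounded rewards and fixed $\gamma,\epsilon\in(0,1)$, almost surely, if HLS(1) converges then its limit is $Q^\epsilon$.*

## 3 Two-armed units

From now on we use costs, meaning negated rewards, so greedy actions minimise. Our MDP has three kinds of component.

- The *hub* is a zero-cost state with one action. We measure time by the number $u$ of visits to it.
- A *corridor* is a path of $D$ such states. It makes everything beyond it almost invisible to the discounted return.
- A *unit* is a state with two *arms* and $K-2$ *idle* actions. An idle action costs 200 and stays in the state. A *visit* to a unit ends when an arm is played.

Put
$$\epsilon'=\frac{\epsilon(K-2)}K,\qquad \chi=\frac{1-\epsilon'}{1-\gamma\epsilon'},\qquad c_0=\frac{200\epsilon'}{1-\epsilon'},\qquad \eta=\frac{\epsilon}{K(1-\epsilon')}.$$
By (3), $\gamma\chi>0.98$. We say that a unit *nominates* its greedy arm. Given that an arm is played, it is the other arm with probability η. The idle actions serve only to make η small.

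We specify an arm by an expression $c+\sum_Uw_UU$, where $U$ ranges over units and the weights are nonnegative with sum at most 0.98. Such an arm has immediate cost $c/\chi-c_0$. It moves to $U$ with probability $w_U/(\gamma\chi)$, and otherwise enters a corridor.

Cut each return at the first corridor, and rescale it by $v\mapsto\chi(v+c_0)$. For fixed nominations, the Bellman equations for the expected rescaled return $W_a$, which we call the *cost* of arm $a$, become
$$W_a=c+\sum_Uw_UV_U,\qquad V_U=(1-\eta)W_{\rm nominated}+\eta W_{\rm other}.\tag{6}$$
We write $U$ for the *value* $V_U$. All arm costs below lie in $[0,171]$. Let $N_a$ count the plays of $a$, and let $J_a$ be the average of their rescaled returns.

**Lemma 2.** *Fix the MDP of Section 4 and $\delta>0$, and let arms be nominated by any rule that depends only on the past. With probability tending to 1 as $u_*\to\infty$, uniformly in the rule, the following hold up to an error $\delta u$ on every interval of steps ending at a time $u\ge u_*$.*

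*(a) The plays of an arm number $1-\eta$ times its nominations, plus η times those of the other arm.*

*(b) The visits to a unit number the sum, over plays and hub visits, of the probabilities of being sent there.*

*(c) Prescribe the nominations of some units. Let $\underline W_a,\overline W_a$ be the least and greatest cost of $a$ over all choices at the other units. If $a$ is played $k$ times and the prescription is violated $b$ times, then the returns of $a$ sum to between $k\underline W_a-Cb$ and $k\overline W_a+Cb$. Here $C$ depends only on γ.*

*Proof.* The errors in (a) and (b) are increments of martingales with bounded steps, plus bounded terms.

For (c), take the action values of the cost-maximising policy that obeys the prescription. Their temporal difference errors have nonpositive conditional mean, except at a violation, where the mean is at most 175. The excess of a return over its action value is the discounted sum of these errors. Summing over the plays of $a$ multiplies each error by a predictable trace in $[0,1/(1-\gamma)]$. This gives the upper bound, up to a martingale and a bounded term. The lower bound is symmetric.

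Only finitely many martingales occur. By Azuma's inequality, with probability tending to 1, each is at most $t^{2/3}$ at all large steps $t$. The flow equations then give $t=O(u)$. ∎

The hub will feed every unit with positive probability, so every $N_a$ is at least a constant times $u$. The proof of (c) also applies to idle actions. By (4), for large $D$ and $u$ their estimated costs exceed 199, while those of the arms are below 176. So an idle action cannot become greedy, and HLS(1) satisfies:

*(d) The average $J$ of the nominated arm exceeds that of the other arm by at most δ.*

Sections 5 and 6 are deterministic consequences of (a)–(d). We argue up to a first violation: if the nominations have been as claimed so far, then (c) bounds the averages and (d) determines the next nomination.

We choose δ after every parameter except $D$ and $u_*$, and omit it from the formulas. This is harmless because the analysis uses geometrically growing periods, each cut into boundedly many intervals. The accumulated error at time $u$ is therefore $O(\delta u)$. The $O(\delta u)$ nominations that (d) leaves undecided at a switch are counted as violations in (c).

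Some units have a *hold* arm of constant cost θ and a *probe* arm. The *charge* of such a unit is $N_{\rm probe}(J_{\rm probe}-\theta)$. The unit holds when its charge is positive and probes when it is negative. Each play of the probe adds its return minus θ to the charge.

## 4 A ring of stages

The *core* consists of $R$ stages, indexed modulo $R$. Stage $i$ has four units:

| Unit | First arm | Second arm |
|---|---|---|
| $F_i$ | hold: $150$ | probe: $0.98Y_{i-2}$ |
| $Y_i$ | main: $0.15F_i+0.15Y_{i-1}$ | side: $10+0.98T_i$ |
| $X_i$ | main: $5+0.12F_i$ | side: $0.98Y_i$ |
| $T_i$ | main: $0.98X_i$ | side: $4.9-5\kappa+0.5F_i+\kappa Y_i$ |

Here κ is a small constant. Two configurations matter.

- The stage is *primed* when $X_i,Y_i,T_i$ nominate side and $F_i=O(\eta)$. Then $Y_i=P+O(\eta)$, where $P=10+0.98(4.9+\kappa(P-5))\approx14.80$.
- If $T_i$ now changes to main, the loop $Y_i\to T_i\to X_i\to Y_i$ closes. Then $Y_i=L+O(\eta)$, where $L=10/(1-0.98^3)\approx170.04$.

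No cost ever exceeds $L$. The construction exploits the "hot stove" effect [DM01]: a pessimistic estimate of an action that is rarely played is slow to recover. Such estimates keep $X_i$ and $Y_i$ on their side arms, while a long good record draws $T_i$ back to main. The resulting pulse of high cost prepares the next stages on a larger scale, so the disturbance keeps pace with the visit counters.

The visits are timed by *clocks* inside the MDP. Clock $i$ has seven units $G_{i,1},\dots,G_{i,7}$. They have more idle actions than the core units, giving them a rate $\eta'$ in place of η. The arms of $G_{i,k}$ are
$$\text{hold: }\mu\theta_k,\qquad\text{probe: }\mu F_{i-1},\qquad\text{where }\ \theta_k=\frac{150}{5-(7-k)\zeta},\quad\zeta=10^{-4}.$$

The hub moves to each *head* $G_{i,7}$ with probability $h=1/(2R)$. It also moves to each unit of the MDP with probability ξ, and otherwise stays where it is. The corridor from the hold arm of $G_{i,k}$ leads to $G_{i,k-1}$ when $k>1$.

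Put $n=\eta^{-2/3}$. For $k\le6$, the corridor from the probe of $G_{i,k}$ leads to each unit in row $k$ below with probability $d/n^3$, where $d$ is the listed *dose*. In all remaining cases a corridor leads to the hub.

| Phase | Doses |
|---|---|
| 1 | $X_i$: $10n$; $\ T_i$: $d_1$; $\ Y_i$: $100$; $\ Y_{i+1}$: $\eta^2$ |
| 2 | $F_i$: $n^2$ |
| 3 | $T_i$: $n+1/\kappa$; $\ X_i$: $d_2$ |
| 4 | $T_{i-1}$: $\kappa^{-1/2}$ |
| 5 | $Y_i$: $1000$; $\ F_{i+1}$: $1000n$ |
| 6 | $X_i$: $d_3$; $\ Y_{i-1}$: $n^2$ |

The numbers $d_1,d_2,d_3=O(n)$ do not depend on $i$ and are fixed in Section 5. We choose the parameters in this order: κ small, η small, $R$ large, and then $\mu,\xi,\eta'$ small. Implied constants may depend on γ and ε, and also on κ when the bound involves $n$ or η. Note that
$$1/n\ll\eta n=n^{-1/2}\ll1.$$

Section 6 proves the following timing property, by a joint induction with Section 5.

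**(T)** Clock $i$ produces a *burst* that ends at time $u_i$ and lasts at most $u_i/1000$, where $3\le u_i/u_{i-1}\le5$. The burst consists of the six phases in order. A unit with dose $d$ receives $d\sigma_i(1+O(\eta))$ visits from the clock, spread evenly over the phase, where
$$0.57\,u_{i-1}\le n^3\sigma_i/(h\zeta)\le u_{i-1}.$$
All other arrivals in the core from the hub and clocks up to time $u_i$, apart from earlier doses, number $O(\eta^4\sigma_i)$.

In particular, $3/2\le\sigma_i/\sigma_{i-1}\le10$.

## 5 One burst

During *period* $i$, from $u_{i-1}$ to $u_i$, we measure counts in multiples of $\sigma_i$. A count of $O(\eta^4)$ is called *negligible*. We first record how an exact switch can be arranged.

**Lemma 3.** *Suppose a unit has had $O(\eta^3)$ visits. It then receives $A\asymp n$ visits during which main and side cost $m<c$. These are followed by $O(n)$ visits during which they cost $m'>c'$, where $m'<m$. All four costs are constants up to $O(\eta)$. Put $B=A(c-m)/(m'-c')$.*

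*Apart from the first $O(\eta^2)$ visits, the unit nominates main until visit $B-O(\eta n)$ of the second batch. From visit $B+O(\eta n)$ it nominates side, and*
$$J_{\rm main}=\frac{Am+Bm'}{A+B}+O(\eta).$$

*Proof.* Each arm gets at least a fraction η of the visits. After $O(\eta^2)$ visits both averages are therefore close to the costs, and main is nominated. The first batch ends with $(1-\eta)A+O(\eta^2)$ plays of main and $\eta A+O(\eta^2)$ plays of side.

In $b$ further visits, main gets at most $(1-\eta)b$ plays and side at least $\eta b$. Since both costs have fallen,
$$J_{\rm main}\ge\frac{Am+bm'}{A+b}-O(\eta),\qquad J_{\rm side}\le\frac{Ac+bc'}{A+b}+O(\eta).$$
Until side is first nominated, these are equalities up to $O(\eta)$. The two fractions cross at $b=B$, and their difference has slope of order $1/n$. This locates the switch. Afterwards main gets only $O(\eta n)$ plays. ∎

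Call $N_{\rm side}(J_{\rm main}-J_{\rm side})$ the *credit* of a unit $T$. It nominates side while its credit is positive. We show that the following statements hold at $u_i$, given that they held at $u_{i-1}$ with $i-1$ in place of $i$.

**(I1)** Stage $i$ is primed.
- Both $X_i$ and $Y_i$ have $J_{\rm side}\le15$, $N_{\rm side}\ge1/(3\kappa)$, $J_{\rm main}\ge17$ and $N_{\rm main}\ge99$. For $Y_i$, also $N_{\rm main}=O(1)$.
- $T_i$ has $J_{\rm main}\in[4.9,4.9+\kappa]$, $N_{\rm main}\ge n/2$, $N_{\rm side}\le2/\kappa$ and credit $\sqrt\kappa+O(\kappa)$.

**(I2)** $F_{i+1}$ has charge at least $15000\eta n$, and has played its probe $O(\eta n)$ times. Up to a negligible count, the history of $Y_{i+1}$ is its dose in phase 1, during which main was nominated and cost at most 9.

**(I3)** Every other $F$ has $J_{\rm probe}\le29$, and every other $Y$ has $J_{\rm main}\le9$.

We call the units in (I3) *resting*. A resting $F$ probes. A resting $Y$ nominates main, because its side arm always costs at least 10.

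**The rest of the ring.** Under the nominations established below, every $Y$ and every resting $F$ has value at most 29 before phase 4. From phase 4 on we no longer count $F_{i+1}$ and $Y_{i+1}$ as resting, and (6) gives
$$Y_{i-1}\le171,\qquad F_{i+1}\le167,\qquad Y_i\le26,\qquad Y_{i+1}\le0.15(167+26)+O(\eta)<29.$$
Thus the nominated arm of a resting unit leads only to units of value at most 29. It costs less than 9 at a $Y$ and less than 29 at an $F$, so resting units stay resting.

Along the resting part of the ring,
$$Y_j\le0.3\max(Y_{j-1},Y_{j-2})+O(\eta).$$
For large $R$, the values of $Y_{i-2}$ and $F_{i-1}$, and the probe cost of $F_i$, are therefore $O(\eta)$ throughout the period.

Next we bound the visits. Doses go only to stages $i-1,i,i+1$, and total $O(n^2)$. Each play leaves the core with probability bounded away from zero. Let $y_j$ count the visits to $Y_j$ in the period. When stages $j,j+1,j+2$ are resting and undosed, (a) and (b) give
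$$y_j\le0.16(y_{j+1}+y_{j+2})+O(\eta^4).$$
Hence stage $i-k$ receives $O(n^22^{-k}+\eta^4)$ visits, and the flow that travels all the way round the ring is negligible.

Summing over periods, a stage has total count $O(n^2R(2/3)^R+\eta^4)$ when its doses next begin. This too is negligible for large $R$. Allowing for exploration at $Y_i$ during its dose $\eta^2$, the units $X_i$ and $T_i$ enter burst $i$ with $O(\eta^3)$ visits.

**The previous stage.** As we shall see, stage $i-1$ receives $O(1)$ visits before phase 4, and $O(\kappa^{-1/2})$ before phase 6. By (I1), the side averages of $X_{i-1}$ and $Y_{i-1}$ rise by $O(\sqrt\kappa)$, and their main averages move by $O(\eta)$. Both units therefore nominate side until phase 6.

In the new scale, the credit of $T_{i-1}$ starts between $\sqrt\kappa/11$ and $\sqrt\kappa$. It loses only $O(\kappa)$ before phase 4. Until then, $Y_{i-1}=P+O(\eta)$.

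**Phases 1 to 3.** In the new scale, $F_i$ has charge at least $1500\eta n$. Phase 1 sends it at most $2n$ visits, which remove at most $300\eta n$, so it holds.

Phase 2 gives it at least $\eta n^2$ probe plays of cost $O(\eta)$. Its charge falls through zero once, and it ends the phase resting, with value $O(\eta)$. Meanwhile the other units of stage $i$ receive negligibly many visits.

Equation (6) now gives the following costs, up to $O(\eta)$. Decimals are rounded and taken for small κ. The doses are defined from the exact values at $\eta=0$ in (6).

| Unit | Phase 1, main | Phase 1, side | Phase 3, main | Phase 3, side |
|---|---|---|---|---|
| $Y_i$ | 24.72 | ≥ 32 | 2.22 | ≥ 10 |
| $X_i$ | 23 | 24.23 | 5 | 2.18 |
| $T_i$, while $X_i$ is on main | 22.54 | 79.90 | 4.9 | $4.9-2.78\kappa$ |

While $Y_i$ nominates main, its arms are played in a fixed proportion, so its two averages weight its past visits alike. On all but negligibly many of these visits, including those in (I2), main is cheaper by at least 1. Hence $Y_i$ stays on main.

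Choose $d_1\approx0.0485\kappa n$ so that Lemma 3 gives $B=n$ for $T_i$. For $X_i$ the lemma gives $B\approx4.34n$. Choose $d_2$ so that the visits to $X_i$ in phase 3, including the $0.98n/(\gamma\chi)$ that come from $T_i$, total $B+1$.

Then $d_2\ge3n$. When $T_i$ switches, at least $2/\kappa$ direct visits to $X_i$ are still to come. So $T_i$ switches first, as the table requires. The later switch of $X_i$ affects only $O(\eta/\kappa)$ plays of the main arm of $T_i$. At the end of phase 3:

- $X_i$ has played side $1+O(\eta n)$ times, and has $J_{\rm main}\approx17.55$.
- $T_i$ has played side $1/\kappa+O(\eta n)$ times, and has $J_{\rm main}\approx4.9+0.855\kappa$. Its credit is $z+O(\eta n)$ for a constant $z\approx3.63$.
- $Y_i$ has had at most 3 visits in this phase. It has $J_{\rm main}\ge23.5$, $J_{\rm side}\le33$ and $N_{\rm side}\le104\eta$.

Only $O(1)$ visits have passed through $Y_i$ to stage $i-1$, as claimed.

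**Phase 4.** Let $J^0$ be the main average of $T_{i-1}$ at the start of this phase. In phases 4 and 5 that average moves by $O(1/n)$, since it rests on at least $n/20$ plays. The credit therefore differs by $O(1/n)$ from
$$Z=N_{\rm side}(J^0-J_{\rm side}).$$
Whatever $T_{i-1}$ nominates, $Y_{i-1}\ge P-O(\eta)$. Each side play thus costs at least $4.9+9.8\kappa-O(\eta)$, and lowers $Z$ by at least $8\kappa$.

Initially $Z\le\sqrt\kappa$, so the dose $\kappa^{-1/2}$ forces a nomination of main. At that moment $Z\le O(1/n)$. Side can be nominated later only while $Z\ge-O(1/n)$. So it is nominated only $O(1/n)$ times in phase 5, and the loop stays closed with $O(1/n)$ violations.

**Phase 5.** With the loop closed, the probe of $F_{i+1}$ costs $0.98L-O(\eta)>166$. This unit has had only $O(\eta^2)$ visits so far. By (c), after $k$ further probe plays its charge is at least $16k-O(1/n)$. It therefore holds after $O(1/n)$ probe plays. It ends with $k=1000\eta n+O(1/n)$, which gives the first part of (I2).

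The main arm of $Y_i$ now costs $0.15L\approx25.5$, so its average stays above 23. The $O(1)$ visits passed to $T_i$ use $O(\kappa)$ of its credit, so $T_i$ stays on side. The side arm of $Y_i$ thus costs at most 14.9, and it gets at least $999\eta$ plays. Its average falls to at most
$$\frac{104\cdot33+999\cdot14.9}{1103}<17.$$
So $Y_i$ nominates side by the end of the phase. Together, $F_{i+1}$ and $Y_i$ have sent $O(1)$ visits to stage $i-1$, which confirms the bound used for that stage.

**Phase 6.** The main arm of $Y_{i-1}$ has had $O(1)$ plays. It now gets at least $\eta n^2=\sqrt n$ plays of cost $O(\eta)$, so $Y_{i-1}$ becomes resting.

The dose at $X_i$ travels along the side arms of $X_i$, $Y_i$ and $T_i$. The first two cost about 14.51 and 14.80, so $X_i$ and $Y_i$ stay on side. Each side play of $T_i$ lowers its credit by about $(9.80-0.855)\kappa$.

Choose $d_3$ so that the total reduction is $z-\sqrt\kappa$. This takes about $0.406/\kappa$ plays at $T_i$, and more than $1/(3\kappa)$ at each of $X_i$ and $Y_i$. All of (I1) follows.

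Finally, $Y_{i+1}$ was resting during phase 1 and has had negligibly many visits since. It therefore remains on main, both now and until the next burst. This completes (I2) and (I3).

## 6 The clock

We now prove (T) for clock $i+1$, which probes $F_i$. Let $b$ be the time in burst $i$ at which $F_i$ stops holding. Since this clock last ran, Section 5 shows that the value of $F_i$ has been:

- at most 29 until burst $i-1$;
- at most 167 during that burst;
- $150+O(\eta)$ from $u_{i-1}$ until $b$.

From $b$ until the end of burst $i+1$ it is $O(\eta)$.

The head has $\theta_7=30$. Its charge was zero at time $u_{i+1-R}$, which is tiny compared with $u_{i-1}$. Until burst $i-1$, each probe lowers the charge by between μ and $30\mu$. That burst is short, and raises the charge by at most $0.14\mu hu_{i-1}$. So the head keeps probing, and at $u_{i-1}$ its charge is negative and at least $-30\mu hu_{i-1}(1+O(\eta))$.

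After this each probe adds about $120\mu$. The head therefore begins to hold at a time
$$a\in[u_{i-1},\,1.26u_{i-1}].$$

Its visits now pass down the chain. The other six units have had only $O(hu_{i+1-R})$ visits, apart from those due to ξ and $\eta'$. This is negligible. Each of their probes adds at least $119\mu$, so they all hold after negligibly many visits. Any positive charge they had was gathered by exploration, and so also corresponds to negligibly many visits.

From then on the seven units receive visits at the same rate. For $u\ge b$, until it switches, $G_{i+1,k}$ has charge
$$\eta'\mu h\,\big[150(b-a)-\theta_k(u-a)+O(\eta u)\big].$$
The charge decreases after $b$, so the unit switches once, at time
$$a+\big(5-(7-k)\zeta\big)(b-a)+O(\eta u).$$

The switches occur in the order $k=1,\dots,7$. Each one diverts the flow to its own probe arm, and cuts off the units that switched earlier. Phase $k$ thus runs from the $k$th switch to the next, and lasts $\zeta(b-a)(1+O(\eta))$. This gives the stated doses, with
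$$\sigma_{i+1}=h\zeta(b-a)/n^3,\qquad u_{i+1}=5b-4a+O(\eta u_i).$$
Since $0.999u_i\le b\le u_i$ and $0.2u_i\le a\le0.42u_i$, all the numerical bounds in (T) follow.

The remaining arrivals in the core come from the negligible counts above, or are of order $(\mu+\eta'+R\xi)u$. The latter are negligible by our choice of parameters. This completes the induction.

## 7 Starting from zero

It remains to reach (I1)–(I3) once. Consider an auxiliary run in which some nominations are imposed. Until a large time $u_{-1}$, every $Y$ nominates main and every $F$ and $G$ probes. Put $u_0=4u_{-1}$. After $u_{-1}$ the units follow their averages $J$, with these exceptions, where the phases refer to burst 1:

- $F_0$ holds until $u_0$, and $F_1$ holds from $u_0$ until phase 2.
- $Y_0$ nominates main until $u_0$, and $Y_1$ nominates main until phase 5.
- From $u_0$, the units $X_0,Y_0,T_0$ nominate side. Then $T_0$ changes to main in phase 4, and $Y_0$ in phase 6.

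Section 6, with $b=u_0$ and with the heads probing from time zero, shows that burst 1 takes place. Section 5 used (I1) and (I2) only to obtain these nominations and to bound earlier counts, which are negligible here. So (I1)–(I3) hold at $u_1$, and nothing further need be imposed.

Fix one such finite run ω, along which the errors in Lemma 2 are at most $\delta u/2$. HLS(1) reproduces its states and actions with positive probability, since at every step it may explore and draw the required action. Its estimates depend only on these states and actions, so we may analyse it as though it had made the nominations of ω.

Let $p<1$. If $u_{-1}$ is large then, conditionally on ω, Azuma's inequality keeps the further errors below $\delta u/2$ for ever with probability at least $(1+p)/2$. On this event the induction never ends.

To make the start likely, take many copies of the MDP. Add an initial state that moves to the hub of a uniformly chosen copy, and redirect every return to a hub to this state. The corridors keep (d) valid in each copy.

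Give each copy its own independent random numbers. The events that these numbers produce ω by exploration alone are independent, and have the same positive probability. With enough copies, at least one occurs with probability $(1+p)/2$ or more. These events concern only the initial numbers of each copy. The conditional bound above therefore applies to the first successful copy.

In that copy, the main average of each $Y_j$ is at least 17 infinitely often, and at most 9 infinitely often. Moreover, $Y_i$ changes to side in phase 5, before $Y_{i-1}$ leaves side in phase 6. So at every late step some $Y$ nominates side.

That choice is wrong. If every $Y$ nominates main and every $F$ probes, all their values are $O(\eta)$. Hence under $Q^\epsilon$ the main arm costs $O(\eta)$ and the side arm at least 10, up to $O(\gamma^D)$. We have proved:

**Theorem 4.** *Let $\gamma,\epsilon\in(0,1)$ satisfy (3), and let $p<1$. There is a finite communicating MDP, with deterministic rewards and state-dependent action sets, on which the following holds with probability at least $p$. The estimates of HLS(1) do not converge. At every sufficiently late step, there is a state whose greedy action is worse than the best action by more than 9 according to $Q^\epsilon$.*

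The proof uses the algorithm only through ε-greedy selection and (d). It therefore also covers on-policy every-visit Monte Carlo control with sample averages, with episodes ending at each return to the initial state. Indeed, by (b) one episode contains only $O(\delta u)$ plays, so postponing the updates preserves (d).

One might hope to repair HLS by forgetting a little. Let it use a deterministic $\lambda_t\in(0,1]$ at step $t$, and define its memory length by $m_1=1$ and $m_{t+1}=\lambda_tm_t+1$.

**Corollary 5.** *Assume (3). There is a single finite communicating MDP on which the conclusion of Theorem 4 holds with positive probability for every such schedule with $\sum_tm_t^{-2}<\infty$.*

*Proof.* Use one copy of the MDP. Give step $t$ the weight $w_t=(\lambda_1\cdots\lambda_{t-1})^{-1}$, and let $S_t=\sum_{k\le t}w_k$. Then $w_t/S_t=1/m_t$. Replace all counts, including $u$, by weighted counts.

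Equation (4) then holds with error $O(w_t)=o(S_t)$. The weights are nondecreasing, so the bounded terms in Lemma 2 also become $O(w_t)$. The martingales have steps $O(w_t)$, and the Hájek–Rényi inequality makes them $o(S_t)$ because $\sum_t(w_t/S_t)^2<\infty$. Thus (a)–(d) hold, and the rest of the proof for one copy is unchanged. ∎

## 8 Conclusions

The learning rate of [HL08] turns each estimate into an average of past returns. With fixed ε-greedy exploration and λ = 1, this excludes wrong limits but does not give convergence. Under (3), the agent can keep producing misleading returns as fast as its visit counters dilute them. Forgetting with square-summable reciprocal memory lengths does not prevent this.

The example is enormous and its errors occur at rarely visited states, so it does not contradict the good performance reported for small problems. We have not tried to optimise the constant 0.98, and our results do not cover constant λ < 1 or decreasing ε. It would be interesting to find the exact range of γ for which HLS(1) always converges, and to know whether two actions per state suffice for a counterexample.
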